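# Relative Information Loss – Sharp Regularity Thresholds for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic systems that map a uniform random variable on $[0,1]^N$ to a uniform random variable on $[0,1]^M$, where $1\le M<N$. Counting dimensions predicts a relative information loss of $1-M/N$. We construct a continuous system of this kind that lies in the Sobolev space $W^{1,p}$ for all $1\le p<M$ and whose input can be reconstructed with probability one. In contrast, every system in $W^{1,M}$ loses a positive fraction of the information. This fraction takes all values in $(0,1-M/N]$ at every order of smoothness from one up to, but excluding, Sard's exponent $N-M+1$. From that exponent on, it equals the predicted value.

## I. Introduction

A system with fewer outputs than inputs is expected to destroy part of a continuously distributed signal. Geiger and Kubin [1] measured this part by the *relative information loss* $l(X\to Y)$. They showed that it bounds the probability of a reconstruction error from below, and conjectured that under suitable conditions

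$$
l(X\to Y)=1-\frac{d(Y)}{d(X)},\tag{1}
$$

where $d$ is Rényi's information dimension. The formula was obtained for piecewise submersions in [2], and it is stated for all Lipschitz functions in [3, Prop. 4]. We will see that the latter statement needs a further hypothesis.

Some regularity is known to be necessary. Interleaving digits merges two inputs into one without loss [4, Example 1], and Katok's example [5] achieves this with a continuous function. Alberti, Bianchini, and Crippa [6] constructed a $C^{1,\alpha}$ function on the plane that maps Lebesgue measure on its critical set to a nonsingular measure (see also [7], [8]).

Closest to our main construction are the Sobolev homeomorphisms of Hencl [9], Liu and Malý [10], and Faraco, Mora-Corral, and Oliva [11]. Those in [10], [11] lie in $W^{1,p}$ for $p<M$ and have a derivative of rank less than $M$ almost everywhere. However, they have as many outputs as inputs, and their output distribution is not prescribed.

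In this work we fix both distributions, with $X$ uniform on $[0,1]^N$ and $Y$ uniform on $[0,1]^M$. We find all values that the loss can take:

| Class of the system | Possible values of $l(X\to Y)$ |
|---|---|
| $W^{1,p}$, $1\le p<M$ | $[0,\,1-M/N]$ |
| $W^{1,p}$, $M\le p\le\infty$ | $(0,\,1-M/N]$ |
| $C^{k,\alpha}$, $k\ge1$, $k+\alpha<N-M+1$ | $(0,\,1-M/N]$ |
| $C^{k,\alpha}$, $k+\alpha\ge N-M+1$ | $\{1-M/N\}$ |

The main result is the transition between the first two rows: *the $N$-cube admits a measure-space isomorphism onto the $M$-cube of class $W^{1,p}$, $p\ge1$, if and only if $p<M$.* The construction combines fast oscillations, as in the laminates of [11], with a feedback code inspired by posterior matching [12], [13]. The third row adapts the Cantor-set idea of [6], and the fourth rests on Bates's form of Sard's theorem [14].

Section II fixes the setting, and Section III proves upper and lower bounds. Section IV constructs smooth systems with prescribed loss, and Section V constructs the lossless system. Two examples follow in Section VI.

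## II. A Definition of Measure-Preserving Systems

Throughout, $1\le M<N$ and $D=N-M$. The random variable (RV) $X$ is uniform on $[0,1]^N$, and $Y=g(X)$ for a Borel function $g$ with values in $\mathbb R^M$. Logarithms are to base two.

The quantized input $\hat X_n=\lfloor nX\rfloor/n$ has entropy $N\log n$, so the definition in [1] becomes

$$
l(X\to Y)=\lim_{n\to\infty}\frac{H(\hat X_n|Y)}{N\log n}.
$$

We write $\underline l$ and $\overline l$ for the lower and upper limits. The probability of a reconstruction error is $P_e=\inf_f\Pr(X\ne f(Y))$, where $f$ ranges over Borel functions.

**Definition 1.** The system $g$ is *measure preserving* if $Y$ is uniform on $[0,1]^M$.

For such a system, (1) predicts the loss $D/N$. A uniform limit of measure-preserving systems is measure preserving.

The Jacobian matrix of $g$ is $\nabla g$, with rows $\nabla g_1,\dots,\nabla g_M$. The space $W^{1,p}$ consists of the functions on the open cube that lie in $L^p$ together with their weak first derivatives. In particular, $W^{1,\infty}$ is the Lipschitz class. For $0<\alpha\le1$, a function is in $C^{k,\alpha}$ if it is $C^k$ on the closed cube with $\alpha$-Hölder derivatives of order $k$. We put $C^{k,0}=C^k$.

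Besides textbook analysis, we use two published results.

**Lemma 1.**

(a) (Rényi [15]) A bounded, absolutely continuous RV $Z$ in $\mathbb R^k$ satisfies $H(\hat Z_n)/\log n\to k$.

(b) (Bates [14]) If $g\in C^{D,1}$, then the image of the set of interior points where $\operatorname{rank}\nabla g<M$ is a Lebesgue null set in $\mathbb R^M$.

## III. Bounds on Relative Information Loss

For measure-preserving Sobolev systems, the inequality $l(X\to Y)\le P_e$ of [1] can be strengthened.

**Proposition 1.** If $g\in W^{1,1}$ is measure preserving, then

$$
\overline l(X\to Y)\le \frac DN\,P_e .
$$

*Proof.* Poincaré's inequality on each quantization bin gives $\mathrm E|Y-\mathrm E[Y|\hat X_n]|=O(1/n)$. The $\mathbb Z^M$-valued RV $\lfloor nY\rfloor-\lfloor n\mathrm E[Y|\hat X_n]\rfloor$ thus has a bounded first moment, and hence bounded entropy. It follows that $H(\hat Y_n|\hat X_n)=O(1)$.

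Fix a reconstruction function, with error event $E$ of probability $e$. If $e=0$, the loss vanishes. Otherwise, given $E$, each value of $\hat Y_n$ has probability at most $n^{-M}/e$. Therefore

$$
\begin{aligned}
H(\hat X_n|\hat Y_n,E)&=H(\hat X_n|E)+H(\hat Y_n|\hat X_n,E)-H(\hat Y_n|E)\\
&\le N\log n+H(\hat Y_n|\hat X_n)/e-M\log n-\log e .
\end{aligned}
$$

Outside $E$ the output determines the input, so

$$
H(\hat X_n|Y)\le1+eH(\hat X_n|\hat Y_n,E)\le eD\log n+O(1).
$$

Divide by $N\log n$, let $n\to\infty$, and take the infimum over reconstruction functions. ∎

The lower bound needs neither continuity nor any assumption on the output distribution.

**Theorem 1.** Let $g\in W^{1,M}$, and let $r$ be the largest integer with $\Pr(\operatorname{rank}\nabla g(X)=r)>0$. Then

$$
\underline l(X\to Y)\ge\Big(1-\frac rN\Big)\Pr(\operatorname{rank}\nabla g(X)=r)>0 .
$$

In particular, $g$ is not injective on any set of full measure.

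*Proof.* If $r=0$, then $g$ is almost everywhere constant and the loss is one. Let $r\ge1$, and let $P_y$ be the conditional law of $X$ given $Y=y$.

Partition the set where the rank is $r$ into finitely many Borel sets $E_a$, on each of which a fixed $r\times r$ minor of $\nabla g$ is nonzero. Fix $a$. After relabeling, this minor is

$$
J=\det\frac{\partial(g_1,\dots,g_r)}{\partial(x_1,\dots,x_r)} .
$$

Put $\zeta(x)=(x_{r+1},\dots,x_N)$. We claim that, for $P_Y$-almost every $y$, the image of $P_y|_{E_a}$ under $\zeta$ is absolutely continuous.

For an index $t>r$ and a scalar function $\psi$, write

$$
[\psi]_t=\det\frac{\partial(g_1,\dots,g_r,\psi)}{\partial(x_1,\dots,x_r,x_t)}=B_t\cdot\nabla\psi .
$$

The entries of $B_t$ are zeros or signed $r\times r$ minors, so they are integrable.

Suppose first that $g$ is smooth, and take $\psi\in C_c^\infty((0,1)^N)$ and $\varphi\in C_c^\infty(\mathbb R^M)$. A Jacobian determinant integrates to zero if one of its functions has compact support, so $\int[\psi\,\varphi(g)]_t\,dx=0$. Since $[g_i]_t=0$ for $i\le r$, this reads

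$$
\int\varphi(g)[\psi]_t\,dx=-\sum_{i=r+1}^M\int\psi\,(\partial_i\varphi)(g)\,[g_i]_t\,dx .\tag{2}
$$

Only minors of $\nabla g$ of order at most $M$ occur in (2). When a function in $W^{1,M}$ is mollified, these minors converge in $L^1_{\rm loc}$, while $\varphi(g)$ and $(\partial_i\varphi)(g)$ converge boundedly almost everywhere. Hence (2) holds for the given $g$.

By the maximality of $r$, the right-hand side of (2) is zero. As $\varphi$ is arbitrary, $[\psi]_t(X)$ has conditional mean zero given $Y$. Apply this to a countable family of test functions that is dense in the $C^1$ norm. For almost every $y$ we then have $B_t\in L^1(P_y)$ and

$$
\int[\psi]_t\,dP_y=0\qquad\text{for all }\psi\in C_c^\infty((0,1)^N),\ t>r .
$$

Fix such a $y$. Insert $\psi=\chi\cdot\theta(\zeta)$, with $\chi\in C_c^\infty((0,1)^N)$ and $\theta\in C_c^\infty(\mathbb R^{N-r})$. Because $[\theta(\zeta)]_t=J\,(\partial_t\theta)(\zeta)$,

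$$
\Big|\int(\partial_t\theta)(\zeta)\,\chi J\,dP_y\Big|\le\|\theta\|_\infty\int|[\chi]_t|\,dP_y .
$$

Thus all first derivatives of the image $\nu$ of $\chi JP_y$ under $\zeta$ are finite measures. Translating $\nu$ by $h$ therefore changes it by $O(|h|)$ in total variation. So $\nu$ is the total-variation limit of its mollifications, and is absolutely continuous. Letting $\chi$ tend to $\mathbf 1_{E_a}/J$ in $L^1(|J|P_y)$ proves the claim.

Finally, conditioning reduces entropy, so

$$
H(\hat X_n|Y)\ge\sum_a\int P_y(E_a)\,H(\hat X_n|Y=y,X\in E_a)\,dP_Y(y).
$$

By the claim and Lemma 1(a), for almost every $y$ with $P_y(E_a)>0$ the entropy under the integral is at least $(N-r-o(1))\log n$. Fatou's lemma completes the proof. ∎

The passage from (2) to absolute continuity is the projection argument familiar from normal currents [16], applied here to conditional laws. It covers systems whose derivative nowhere has full rank, for which the usual coarea formula gives no information about $P_y$.

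**Corollary 1.** If $g\in C^{D,1}$ is measure preserving, then $l(X\to Y)=D/N$ and $P_e=1$.

*Proof.* Since $Y$ is uniform, Lemma 1(b) shows that $\nabla g(X)$ has rank $M$ almost surely. Now combine Theorem 1 and Proposition 1. ∎

## IV. Relative Information Loss for Functions which are Smooth

We next show that both bounds of Section III are attained, and that the smoothness in Corollary 1 cannot be lowered.

**Theorem 2.** For every $e\in(0,1]$ there is a measure-preserving system that lies in $C^{D,\alpha}$ for all $\alpha<1$ and satisfies

$$
P_e=\Pr(\operatorname{rank}\nabla g(X)=M)=e,\qquad l(X\to Y)=\frac DN\,e .
$$

*Proof.* For $e=1$, take a coordinate projection. For $e<1$, we first construct a scalar function $h$ of $(u,z)\in[0,1]\times[0,1]^D$.

*The building block.* Let $K=2^D$ and $0<\delta<1/10$. Divide $[0,1]$ into $K$ equal intervals $I_c$, and divide $[0,1]^D$ into $K$ cubes $Z_c$ of side $1/2$. Let $I_c'$ and $Z_c'$ be their concentric copies scaled by $1-2\delta$.

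Choose smooth $[0,1]$-valued functions $\phi_c$, translates of one another, supported in the interior of $I_c$ and equal to one on $I_c'$. Choose $\psi_c$ in the same way for $Z_c$ and $Z_c'$. Their derivatives of order $m$ can be taken to be $O(\delta^{-m})$. Set

$$
\rho(y,z)=1+(1-\delta)\sum_{c,c'}(K\mathbf 1_{c=c'}-1)\,\phi_c(y)\psi_{c'}(z).
$$

Then $\rho\ge\delta$ and $\int\rho\,dy=\int\rho\,dz=1$. Define $\gamma_\delta$ by

$$
\int_0^{\gamma_\delta(u,z)}\rho(y,z)\,dy=u .
$$

This function is smooth, has $\partial_u\gamma_\delta>0$, and equals $u$ near the boundary of the cube. For a uniform input, $(\gamma_\delta(u,z),z)$ has density $\rho$, so $\gamma_\delta$ is measure preserving. Implicit differentiation and $\rho\ge\delta$ bound each derivative of $\gamma_\delta$ by a power of $1/\delta$.

For $z\in Z_c'$, the function $\rho(\cdot,z)$ does not depend on $z$, and on $I_c'$ it equals

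$$
\kappa_\delta=K-\delta(K-1)\ge(1-\delta)K .
$$

Hence $\gamma_\delta=\text{const}+u/\kappa_\delta$ on a box over $Z_c'$ that is mapped onto $I_c'$. The length of this box in the $u$-direction is $\kappa_\delta(1-2\delta)/K>1-3\delta$. It therefore contains two closed cubes of side $(1-3\delta)/2$ with disjoint $u$-ranges. Altogether we obtain $2^{D+1}$ *marked cubes* with pairwise disjoint images.

*The iteration.* Put $\delta_k=\delta/(k+1)^2$. Choose first $\delta$ small and then $a_0\le1$ such that

$$
a_0^{D+1}\prod_{k\ge0}(1-3\delta_k)^{D+1}=1-e .\tag{3}
$$

Start with $h_0=u$ and one cube of generation zero, of side $a_0$. Suppose that $h_k=\text{const}+\sigma_ku$ on each cube $Q=x_Q+a_k[0,1]^{D+1}$ of generation $k$. On these cubes let

$$
h_{k+1}(x)=h_k(x_Q)+\sigma_ka_k\,\gamma_{\delta_k}\big((x-x_Q)/a_k\big),
$$

and let $h_{k+1}=h_k$ elsewhere. The rescaled marked cubes form generation $k+1$, so that

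$$
a_{k+1}=a_k(1-3\delta_k)/2,\qquad \sigma_{k+1}=\sigma_k/\kappa_{\delta_k}.
$$

The replacement changes neither the image of $Q$ nor the distribution of the values on $Q$. Each $h_k$ is thus smooth and measure preserving, with $\partial_uh_k>0$.

Since $\sum\delta_k<\infty$, the numbers $a_k$ and $\sigma_k$ are comparable to $2^{-k}$ and $2^{-kD}$. For some constant $C$ we get

$$
\|h_{k+1}-h_k\|_{C^m}\le C(k+1)^C\,2^{-k(D+1-m)},\qquad 0\le m\le D+1 .
$$

By interpolation, the $C^{D,\alpha}$ norms are $O((k+1)^C2^{-k(1-\alpha)})$. So $h_k$ converges in $C^{D,\alpha}$, for every $\alpha<1$, to a measure-preserving function $h$.

*The loss.* Let $\mathcal C$ be the compact set of points that belong to every generation. By (3), it has measure $1-e$. For the cubes $Q$ of generation $k$, the sets $h(Q)\subseteq h_k(Q)$ are pairwise disjoint, so $h$ is injective on $\mathcal C$. Outside $\mathcal C$, the function $h$ agrees locally with some $h_k$, so $\partial_uh>0$ there.

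The system

$$
g(x)=(x_1,\dots,x_{M-1},h(x_M,\dots,x_N))
$$

is measure preserving. It has $P_e\le e$, and its derivative has rank $M$ with probability at least $e$. Theorem 1 and Proposition 1 give

$$
\frac DN e\le\frac DN\Pr(\operatorname{rank}\nabla g(X)=M)\le\underline l\le\overline l\le\frac DNP_e\le\frac DNe ,
$$

so equality holds throughout. ∎

These systems are Lipschitz and, for $e<1$, violate (1), although both the input and the output have constant densities.

## V. Dimension Reduction without Reconstruction Error

Theorem 1 excludes $e=0$ in $W^{1,M}$. We now reach $e=0$ below that exponent.

**Theorem 3.** There is a measure-preserving system $g$ with the following properties:

1. $X=f(Y)$ almost surely for some Borel function $f$. In particular, $P_e=l(X\to Y)=0$.
2. $g\in W^{1,p}$ for all $1\le p<M$, and $g\in C^{0,\alpha}$ for all $\alpha<1$.
3. The map $(u,z)\mapsto(g(u,z),z)$ is a homeomorphism of $[0,1]^M\times[0,1]^D$.

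The plan is to start from a projection and repeatedly write information about the input into the fine digits of one output. Each step divides the error probability by roughly the factor by which it may increase the gain of that output. The $M$ outputs take turns, so the error probability falls roughly like the inverse $M$-th power of the gain.

Write $x=(u,z)\in[0,1]^M\times[0,1]^D$. We call $g$ *admissible* if it is measure preserving, extends to a smooth function that is 1-periodic in $z$, and each $g(\cdot,z)$ is a diffeomorphism of $[0,1]^M$. Then

$$
G(u,z)=(g(u,z),z)
$$

is a diffeomorphism of the cube, and $G(X)$ has a smooth positive density $\rho(y,z)$ with $\int\rho\,dz=1$. The conditional law $P_y$ is the image of $\rho(y,z)\,dz$ under $G^{-1}(y,\cdot)$.

Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. A *matched channel* for $g$ is a Borel family of probability densities $T(v|x)$ on $\mathbb T$, with $\inf T>0$, whose output $V$ for the input $X$ is uniform and independent of $Y$. Such a channel can be simulated in the fine digits of any one output.

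**Lemma 2.** Let $g$ be admissible, let $T$ be a matched channel, and let $1\le j\le M$. Let $\Gamma$ be the matrix $\nabla g(X)$ with its $j$-th row divided by $T(V|X)$. Then there are integers $n_m$ and admissible systems $g^m$, differing from $g$ only in component $j$, such that $g^m\to g$ uniformly,

$$
\limsup_m\|\nabla g_j^m\|_\infty\le S:=\sup_{x,v}\frac{|\nabla g_j(x)|}{T(v|x)},\tag{4}
$$

and, with $V_m=n_mg_j^m(X)\bmod1$,

$$
(X,g^m(X),V_m,\nabla g^m(X))\to(X,Y,V,\Gamma)\quad\text{in distribution.}\tag{5}
$$

*Proof.* See the Appendix. ∎

During the iteration, the receiver must estimate the input and also name an output whose gradient is small.

**Definition 2.** Let $\eta\in(0,\infty)^M$ and $w>0$. An admissible system is *$(\eta,w)$-decodable* if there are Borel maps $f:[0,1]^M\to[0,1]^N$ and $\iota:[0,1]^M\to\{1,\dots,M\}$ such that, with probability at least $1-w$,

$$
|X-f(Y)|+|\nabla g_{\iota(Y)}(X)|<\eta_{\iota(Y)} .\tag{6}
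$$

**Lemma 3.** Let $g$ be $(\eta,w)$-decodable, with $\eta_j\le w\le1$. Let $\Lambda>\max\{1,\|\nabla g_j\|_\infty\}$, $\lambda\ge2$, and $\varepsilon>0$. Let $\eta'$ be obtained from $\eta$ by replacing $\eta_j$ with any positive number $\eta_j'$. Then there is an $(\eta',4w/\lambda)$-decodable system $g'$, differing from $g$ only in component $j$, with

$$
\|g'-g\|_\infty<\varepsilon,\qquad\|\nabla g_j'\|_\infty<\lambda\Lambda,\qquad\|\nabla g_j'-\nabla g_j\|_1<6\Lambda w .\tag{7}
$$

*Proof.* Split the input cube into three sets:

- $B$, where (6) fails;
- $A$, where (6) holds and $\iota(g(x))=j$;
- $A_0$, where (6) holds and $\iota(g(x))\ne j$.

Put $b(y)=P_y(B)$, so that $\mathrm E\,b(Y)\le w$. No level set of $g$ meets both $A$ and $A_0$.

*The channel.* Partition $[0,1]^D$ into cubes of side $\delta$, where

$$
\operatorname{Lip}(G^{-1})\sqrt D\,\delta+2\Lambda\|\rho\|_\infty\delta^D<\eta_j' .\tag{8}
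$$

Cut $A$ and $B$ into *cells* according to the cube that contains $z$, and keep $A_0$ as a single cell. For a cell $c$, let $p_c(y)=P_y(c)$. For $c\ne A_0$, let $z_c$ be the center of its cube, and note that $p_c(y)\le\|\rho\|_\infty\delta^D$.

For each $y$, divide $[0,1)$ into consecutive half-open intervals $I_c(y)$ of lengths $p_c(y)$. For distinct cells, let $\pi_{cc'}=1/\lambda$ if at least one of them is part of $B$, and let $\pi_{cc'}=w/\lambda$ otherwise. For $x\in c$ and $y=g(x)$, define

$$
T(v|x)=\begin{cases}\pi_{cc'},& v\in I_{c'}(y),\ c'\ne c,\\[4pt] \dfrac{1-\sum_{c'\ne c}\pi_{cc'}\,p_{c'}(y)}{p_c(y)},& v\in I_c(y).\end{cases}
$$

On the null set where $p_c(y)=0$, put $T=1$ instead.

Each $T(\cdot|x)$ integrates to one. Since $\pi_{cc'}\le1/2$,

$$
T(v|x)\ge\max\Big\{1,\frac1{2p_c(y)}\Big\}\qquad\text{for }v\in I_c(y).\tag{9}
$$

In particular, $T\ge w/\lambda$ everywhere. By the symmetry of $\pi$, the density of $V$ given $Y=y$ at a point of $I_c(y)$ is

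$$
\sum_{c'\ne c}p_{c'}(y)\,\pi_{c'c}+1-\sum_{c'\ne c}\pi_{cc'}\,p_{c'}(y)=1 .
$$

Hence $T$ is matched. We show that $g'=g^m$ from Lemma 2 has the required properties for large $m$. The first bound in (7) follows from uniform convergence.

*The gain.* On $B$ we have $T\ge1/\lambda$. The same holds on $A_0$, because there the intervals of the cells of $A$ are empty. On $A$ we have $T\ge w/\lambda$ and $|\nabla g_j|<\eta_j\le w$. Thus $S<\lambda\Lambda$, and (4) gives the second bound in (7).

*The change of the gradient.* For $x\in c$, (9) implies

$$
\int|1-T|\,dv=2\int(1-T)^+dv\le2(1-p_c(y)).
$$

This is at most $2$, and on $A_0$ the last expression equals $2b(y)$. Adding the contributions of $A$, $B$, and $A_0$ gives

$$
\mathrm E|\Gamma_j-\nabla g_j(X)|=\mathrm E\Big[|\nabla g_j(X)|\int|1-T(v|X)|\,dv\Big]\le2w+2\Lambda w+2\Lambda w<6\Lambda w .
$$

The gradients are uniformly bounded, so (5) yields the third bound in (7).

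*The decoder.* Given $(y,v)$, let $\hat c$ be the cell with $v\in I_{\hat c}(y)$. The probability that $X\notin\hat c$ is

$$
\mathrm E\sum_{c\ne c'}p_c(Y)p_{c'}(Y)\,\pi_{cc'}\le\frac{2\,\mathrm E\,b(Y)}\lambda+\frac w\lambda\le\frac{3w}\lambda .
$$

Define

$$
(\tilde f,\tilde\iota)(y,v)=\begin{cases}(f(y),\iota(y)),&\hat c=A_0,\\ (G^{-1}(y,z_{\hat c}),\,j),&\hat c\ne A_0.\end{cases}
$$

Whenever $X\in\hat c$, these maps, evaluated at $(Y,V)$, satisfy

$$
|X-\tilde f|+|\Gamma_{\tilde\iota}|<\eta'_{\tilde\iota}.\tag{10}
$$

For $\hat c=A_0$ this is (6), because the row in question is unchanged. For the other cells it follows from (8) and (9).

Approximate $\tilde f$ and $\tilde\iota$ in probability by maps with the same codomains that are constant on each box of a finite partition of $[0,1]^M\times\mathbb T$. Since (10) is strict, it still fails with probability less than $4w/\lambda$ for a good enough approximation.

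Now consider the set of quadruples $(x,y,v,\Gamma)$ that violate (10). Taking its closure adds only points with $(y,v)$ on the boundary of a box. These have probability zero, since $(Y,V)$ is uniform. By (5) and the portmanteau theorem, the failure probability is also less than $4w/\lambda$ for $(X,g^m(X),V_m,\nabla g^m(X))$ when $m$ is large. As $V_m$ is a function of $g^m(X)$, the system $g^m$ is $(\eta',4w/\lambda)$-decodable. ∎

*Proof of Theorem 3.* Write each $k\ge0$ as $k=tM+j-1$, with $t\ge0$ and $1\le j\le M$. Set

$$
\Lambda_t=(t+3)!,\qquad w_0=1,\qquad w_{k+1}=\frac{4w_k}{t+4}.
$$

The sequence $w_k$ is nonincreasing, and

$$
w_k\le w_{tM}=(6\cdot4^t/\Lambda_t)^M.\tag{11}
$$

The projection $g^0(u,z)=u$ is trivially $(\eta,w_0)$-decodable with $\eta=(w_0,\dots,w_{M-1})$. We obtain $g^{k+1}$ from $g^k$ by applying Lemma 3 to component $j$, with

$$
w=w_k,\qquad\Lambda=\Lambda_t,\qquad\lambda=t+4,\qquad\eta_j'=w_{k+M},
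$$

and a tolerance $\varepsilon_k$ specified below. By induction, at the start of step $k$ we have $\eta_j=w_k$, all entries of $\eta$ are at most $w_k$, and $\|\nabla g_j^k\|_\infty<\Lambda_t$. So the lemma applies at every step.

The decoder of $g^k$ has mean error at most $(1+\sqrt N)w_k$. Approximating it in $L^1$ gives a continuous map $f^k$ with

$$
\mathrm E|X-f^k(g^k(X))|\le(2+\sqrt N)w_k .
$$

Let $G^k(u,z)=(g^k(u,z),z)$. Choose $\varepsilon_k\le\Lambda_{t+1}^{-k}$, with $\varepsilon_k\le\varepsilon_{k-1}/2$ for $k\ge1$, so small that moving the argument by at most $2\varepsilon_k$ changes $f^k$ and $(G^k)^{-1}$ by at most $w_k$. Then $g^k$ converges uniformly to a measure-preserving system $g$, and $\|g-g^k\|_\infty\le2\varepsilon_k$.

For $Y=g(X)$ we have $\mathrm E|X-f^k(Y)|\le(3+\sqrt N)w_k$, which is summable by (11). Hence $f^k(Y)\to X$ almost surely. This proves property 1.

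For $1\le p<M$, (7) and (11) give

$$
\|\nabla g^{k+1}-\nabla g^k\|_p^p\le(2\Lambda_{t+1})^{p-1}\cdot6\Lambda_tw_k\le C\,(t+4)^p\,4^{Mt}\,\big((t+3)!\big)^{p-M}.
$$

The $p$-th roots of these bounds are summable, so $g\in W^{1,p}$. The $\alpha$-Hölder seminorm of $g^{k+1}-g^k$ is at most $(2\varepsilon_k)^{1-\alpha}(2\Lambda_{t+1})^\alpha$, which is summable for every $\alpha<1$. This proves property 2.

Finally, $G=\lim G^k$ satisfies $|(G^k)^{-1}(G(x))-x|\le w_k$ for all $x$ and $k$, so it is injective. It is onto, being a uniform limit of continuous surjections of a compact cube. This proves property 3. ∎

By property 3, every level set of $g$ is a continuous graph over $[0,1]^D$, just as for a projection. Nevertheless, almost every conditional law $P_y$ is a point mass.

**Corollary 2.** For each class in the table of Section I, the listed set is exactly the set of values of $l(X\to Y)$ over the measure-preserving systems in that class for which the limit exists.

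*Proof.* Proposition 1 excludes values above $D/N$ in every row. Theorem 1 excludes zero in the last three rows, and Corollary 1 settles the last row, which contains the projection. Theorem 2 supplies every value in $(0,D/N]$ in the first three rows, and Theorem 3 supplies zero in the first. ∎

## VI. Examples

### A. Three Gaussian Samples Stored in Two

Let $\Phi$ be the standard Gaussian distribution function, applied to each coordinate, and take $g$ from Theorem 3 with $N=3$ and $M=2$. Each $g(\cdot,z)$ is a homeomorphism of the square and so preserves its interior. Hence

$$
\Phi^{-1}\circ g\circ\Phi:\mathbb R^3\to\mathbb R^2
$$

is continuous and lies in $W^{1,p}_{\rm loc}$ for all $1\le p<2$. It turns three independent standard Gaussian RVs into two, from which all three can be recovered almost surely. No function in $W^{1,2}_{\rm loc}$ can do this, by Theorem 1 applied to its restriction to the unit cube.

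### B. A Single Output

Let $N=100$ and $M=1$. Every measure-preserving system of class $C^{100}$ loses 99% of the information and has $P_e=1$. With one derivative fewer, Theorem 2 gives a measure-preserving system that loses less than 1% and whose hundred inputs are all recovered exactly with probability $0.99$. By Theorem 1, certain recovery from one output is impossible even in $W^{1,1}$.

## VII. Conclusion

For uniform input and output distributions, the relative information loss has two sharp regularity thresholds. Some loss becomes unavoidable at the Sobolev exponent $p=M$, which does not depend on the number of inputs. The dimension formula (1) is guaranteed only from the smoothness $N-M+1$ on. Between the two thresholds, every positive loss up to the predicted value occurs, and the bound $l(X\to Y)\le(1-M/N)P_e$ is attained at every positive error probability.

## Appendix

*Proof of Lemma 2.* Put

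$$
q(y,z,v)=\rho(y,z)\big(T(v|G^{-1}(y,z))-1\big).
$$

Then $\rho+q$ is the density of $(G(X),V)$. Since $T$ is matched,

$$
\int q\,dv=0,\qquad\int q\,dz=0\tag{12}
$$

almost everywhere.

*Smooth channels.* Assume first that $q$ is smooth, periodic in $z$ and $v$, and zero for $y$ near the boundary of $[0,1]^M$. By (12), the function $\Psi(y,z,v)=\int_0^vq(y,z,v')\,dv'$ is periodic in $v$ and has $\int\Psi\,dz=0$. Let $R(y,z)$ be the integral of $\rho$ in its $j$-th variable from $0$ to $y_j$, and set

$$
R_n(y,z)=R(y,z)+\frac1n\Psi(y,z,ny_j).
$$

Then, with a uniform error term,

$$
\rho_n:=\partial_{y_j}R_n=\rho(y,z)+q(y,z,ny_j)+O(1/n).\tag{13}
$$

For large $n$, the function $\rho_n$ is bounded below by a positive constant. Moreover, $\int\rho_n\,dz=1$ exactly, and $R_n=R$ for $y$ near the boundary.

For each $z$, the equations

$$
R_n(y',z)=R(y,z),\qquad y_i'=y_i\quad(i\ne j)
$$

therefore define a diffeomorphism $y\mapsto y'$ of $[0,1]^M$. It depends smoothly and periodically on $z$, and it carries the density $\rho(\cdot,z)$ to $\rho_n(\cdot,z)$.

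Let $g^n(x)$ be the point $y'$ belonging to $(y,z)=G(x)$, and let $G^n(x)=(g^n(x),z)$. Then $G^n(X)$ has density $\rho_n$, so $g^n$ is admissible. Also $g^n-g=O(1/n)$, because $R_n-R=O(1/n)$ and $\inf\rho>0$.

Differentiate the identity $R_n(G^n(x))=R(G(x))$. The maps $G^n$ and $G$ differ only in component $j$. In every variable other than $y_j$, the partial derivative of $R_n$ at $G^n(x)$ differs from that of $R$ at $G(x)$ by $O(1/n)$. Hence

$$
\rho_n(G^n(x))\,\nabla g_j^n(x)=\rho(G(x))\,\nabla g_j(x)+O(1/n).
$$

With (13), this gives, uniformly in $x$,

$$
\nabla g_j^n(x)=\frac{\nabla g_j(x)}{T(ng_j^n(x)\,|\,x)}+O(1/n),\tag{14}
$$

which proves (4).

Let $V_n=ng_j^n(X)\bmod1$. For a continuous function $F$ on $[0,1]^N\times\mathbb T$, averaging over the fast periodic variable in (13) yields

$$
\mathrm E\,F(G^n(X),V_n)=\int F(y,z,ny_j)\,\rho_n\,dy\,dz\to\int F\cdot(\rho+q)\,dy\,dz\,dv .
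$$

Since $G^n\to G$ uniformly, $(X,V_n)\to(X,V)$ in distribution. Together with (14), this proves (5).

*General channels.* The function

$$
\omega(x)=\max\{\inf T,\ |\nabla g_j(x)|/S\}
$$

is continuous, positive, and periodic in $z$. It satisfies $\omega(x)\le T(v|x)$ for all $v$, so $\omega\le1$. Thus $q$ is bounded below by the continuous, nonpositive function $\rho\cdot(\omega\circ G^{-1}-1)$.

Set $q$ to zero for $y\notin[2\varepsilon,1-2\varepsilon]^M$, and convolve it on $\mathbb R^M\times\mathbb T^D\times\mathbb T$ with a nonnegative mollifier of radius $\varepsilon$. The result $q_\varepsilon$ is smooth, vanishes for $y$ near the boundary, and satisfies (12). As $\varepsilon\to0$, it tends to $q$ in $L^1$ and obeys the same lower bound up to a uniform $o(1)$. For small $\varepsilon$,

$$
T_\varepsilon(v|x)=1+\frac{q_\varepsilon(G(x),v)}{\rho(G(x))}\ge\omega(x)-o(1)
$$

is therefore a matched channel of the kind treated above, and its constant in (4) is at most $S+o(1)$.

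Finally, $T_\varepsilon\to T$ in $L^1(dx\,dv)$, and so $1/T_\varepsilon\to1/T$ in measure. The law of $(X,Y,V,\Gamma)$ for $T_\varepsilon$ thus converges weakly to the law for $T$. Weak convergence is metrizable, so a diagonal choice of $\varepsilon$ and $n$ gives the required sequence. ∎
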